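# Nearly Tight Lower Bounds for Computing Small Approximations in Parametric Matroid Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the multi-parametric matroid $\ell$-interdiction problem, the weights of $m$ matroid elements depend affinely on a fixed number $p$ of parameters. A good set of $\ell$ elements to delete is sought for each parameter vector in a polytope. Hausbrandt, Nemesch and Ruzika approximate this problem by treating $O(m^{2p})$ cells separately. We ask how close the number of returned strategies can come to the number that is needed, and show that the factor $m^{2p}$ is essentially unavoidable for guarantees close to one. For every $\delta>0$, it is NP-hard to distinguish graphic instances on which one strategy is optimal everywhere from those on which every $(1-m^{-3})$-approximation contains at least $m^{2p-\delta}$ strategies. This holds although an optimal strategy for any single parameter vector of these instances is found by rounding. For partition matroids with guarantee $1-m^{-2}$, and for laminar matroids with any constant guarantee, it is NP-hard to stay within a factor $m^{p-\delta}$ of the size of a smallest exact solution. Given an exact oracle and a polytope with a bounded number of facets, the exponents $2p$ and $p$ can be attained up to logarithmic terms. For partition matroids, this last statement requires unit capacities and either $p=1$ or small rank.

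## 1. Introduction

In this article, we study how many strategies an algorithm for parametric matroid interdiction has to return. In the matroid $\ell$-interdiction problem, an interdictor deletes $\ell$ of the $m$ elements of a weighted matroid of rank $k$. A follower then chooses a minimum weight basis among the remaining elements, and the interdictor wants this basis to be heavy.

The problem is NP-hard for graphic matroids, cf. Frederickson and Solis-Oba (1999). Linhares and Swamy (2017) gave a $1/4$-approximation for this case, and Luo et al. (2026) raised the guarantee to almost $1/2$. Partition matroids can be handled exactly in polynomial time, see Weninger and Fukasawa (2024).

In the multi-parametric variant, the weights are affine functions of a vector $\lambda$ from a polytope $\Lambda\subseteq\mathbb R^p$. A solution is a set of strategies that contains a good one for every $\lambda\in\Lambda$. Exact algorithms for constant $\ell$ are due to Hausbrandt et al. (2024) and Hausbrandt and Ruzika (2024, 2025). For arbitrary $\ell$, Hausbrandt, Nemesch and Ruzika (2025) turn a $\beta$-approximation oracle for fixed $\lambda$ into a $(1-\varepsilon)\beta$-approximation on all of $\Lambda$. Their framework cuts $\Lambda$ into $O(m^{2p})$ cells, solves a common parametric maximization problem on each cell, and returns the union of the results. Here, *common* means that the value of every solution is affine in $\lambda$.

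The framework does not look for strategies that serve many cells at once. Its output may therefore be much longer than necessary, which matters to a user who has to prepare every strategy on the list. For common problems, much is known about avoiding such excess, cf. Vassilvitskii and Yannakakis (2005) and Diakonikolas and Yannakakis (2008) for the related multi-objective setting. With an exact oracle, Nemesch et al. (2026) compute an optimal solution set of minimum cardinality in output-polynomial time. The closest lower bound we know of is due to Helfrich et al. (2022): with black-box access to an exact oracle, the minimum cardinality of an approximation cannot be approximated within a factor of $p$. We are not aware of any such result for interdiction.

We show that, for interdiction, the unavoidable factor is a power of $m$. We say that an algorithm has *overhead* $R$ if its output is at most $R$ times as large as a smallest exact solution. This benchmark favors the algorithm, which only has to approximate. The table lists our results for fixed $p$ and any $\delta>0$. In the last column, $\Lambda$ has a bounded number of facets, and factors polylogarithmic in the input length are omitted.

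| Matroids | Guarantee | NP-hard overhead | Achievable overhead |
|---|---|---|---|
| graphic, with exact oracle on $\Lambda$ | $1-m^{-3}$ | $m^{2p-\delta}$ | $m^{2p}$ |
| partition, unit capacities | $1-m^{-2}$ | $m^{p-\delta}$, already for $k\le m^\delta$ | $k^{p-1}m^p$ |
| laminar, with exact oracle on $\Lambda$ | any constant in $(0,1)$, even $2^{-m}$ | $m^{p-\delta}$ | $m^p$ |

The upper bounds in the first and third row hold for all matroids. The first row is our main result. It says that, unless P = NP, no way of lifting an oracle is substantially more economical in the worst case than working cell by cell. To prove the lower bounds, we have to deal with two difficulties.

(a) The problem must be easy at every single parameter vector, so that the hardness comes only from reusing strategies across $\Lambda$.

(b) Only about $m$ weight functions are available to create $m^{2p}$ or $m^p$ different requirements on a strategy.

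Section 2 fixes the notation. Section 3 proves the bound for graphic matroids, and Section 4 treats partition and laminar matroids. Section 5 derives the upper bounds.

## 2. Preliminaries

In this section, we define the problem and collect the tools shared by our constructions. We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$.

**Interdicting multi-parametric matroids.** An instance $\Pi=(\mathcal M,w,\ell,\Lambda)$ consists of a matroid $\mathcal M$ of rank $k$ on a set $E$ of $m$ elements, weights
$$w(e,\lambda)=b_{0,e}+\lambda_1b_{1,e}+\dots+\lambda_pb_{p,e},$$
a budget $\ell$, and a polytope $\Lambda$ with $q$ facets. Its encoding length is $\langle\Pi\rangle$. A *strategy* is a set $F\subseteq E$ with $|F|=\ell$. Its value $y_F(\lambda)$ is the minimum weight at $\lambda$ of a basis that avoids $F$, and this function is concave. For a set $S$ of strategies, let $y_S=\max_{F\in S}y_F$. The maximum over all strategies is denoted by $y$.

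**Definition 2.1.** For $0<\alpha\le1$, a set $S$ of strategies is an *$\alpha$-approximation* if $y_S\ge\alpha y$ on $\Lambda$. The minimum cardinality of an $\alpha$-approximation is $\mathrm{opt}_\alpha$. An algorithm has *overhead* $R$ if it always returns at most $R\cdot\mathrm{opt}_1$ strategies.

Since $\mathrm{opt}_\alpha\le\mathrm{opt}_1$, a lower bound on the overhead also applies when the output is compared with $\mathrm{opt}_\alpha$.

**Assumption 2.2.** Throughout, the following holds.

(a) Deleting $\ell$ elements never reduces the rank, and independence can be tested in polynomial time.

(b) All $b_{i,e}$ are non-negative rationals, and for each $i$ at most $k-1$ of them vanish.

(c) The polytope $\Lambda\subseteq\mathbb R^p_{\ge0}$ is full-dimensional.

The numbers $p$ and $\delta$ are fixed, and the $O$-notation hides factors that depend on them.

**Cells and oracles.** The hyperplanes $w(e,\lambda)=w(f,\lambda)$ cut $\Lambda$ into $O((m^2+q)^p)$ closed full-dimensional *cells*, which can be computed in polynomial time. The weights keep their order on a cell, so every $y_F$ is affine there.

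A *$\beta$-oracle* receives $\lambda\in\Lambda$ and returns a strategy $F$ with $y_F(\lambda)\ge\beta y(\lambda)$. It is *exact* if $\beta=1$. It answers queries only for the given instance, and an algorithm must work with every valid oracle.

**Theorem 2.3** (Hausbrandt, Nemesch and Ruzika, 2025). Given a $\beta$-oracle, a $(1-\varepsilon)\beta$-approximation can be computed in time polynomial in $\langle\Pi\rangle$ and $1/\varepsilon$.

These authors also exclude vertical hyperplanes. That condition concerns only the routine that computes the cells, which can be run in other coordinates.

**Soft elements, blocks and shifts.** Our instances contain two kinds of elements. A *soft* element has weight $0$. A *block* is a set of $\ell+1$ parallel elements with the same weight function. No strategy can remove a whole block, so $y_F$ depends only on the soft elements in $F$.

We first allow coefficients that violate Assumption 2.2(b). We then *shift* the weights, that is, we add the same affine function $g$ to all of them. This adds $kg$ to every $y_F$ and leaves the differences $y-y_F$ unchanged.

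## 3. The lower bound for graphic matroids

In this section, we construct a multigraph on which $y$ is constant. The polytope is tiled by $n^{2p}$ unit cubes, and each cube has an obvious strategy that is optimal there and nowhere else. A single strategy is optimal on all cubes exactly if a given graph has a large clique.

**The clique gadget.** We use the classical reduction from clique to minimum $k$-cut, cf. Goldschmidt and Hochbaum (1994) and Downey et al. (2003). Let $\Gamma$ be a simple graph on $N$ vertices and let $\kappa\le N$ be odd. It is NP-hard to decide whether $\Gamma$ has a $\kappa$-clique, since the parity can be adjusted by adding a universal vertex.

Set $\Delta=N^2+1$. Obtain $\Gamma^+$ by joining each vertex $v$ to a new root $r$ with $\Delta-\deg(v)$ parallel edges. Let $\ell_0=\kappa\Delta-\binom\kappa2$, and note that $\ell_0/\kappa=\Delta-(\kappa-1)/2$ is an integer.

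**Lemma 3.1.** Suppose that deleting $d\le\ell_0$ edges from $\Gamma^+$ leaves $j$ components that do not contain $r$. Then $j\le\kappa$ and $j\ell_0/\kappa\le d$. The second inequality is tight if and only if $d=0$ or the deleted edges are exactly those incident to a $\kappa$-clique of $\Gamma$.

*Proof.* The case $j=0$ is clear. Let $j\ge1$ and let $U$ be the union of the $j$ components. If $|U|>j$, then $j+1\le N$, and the edges between $U$ and $r$ alone give $d\ge(j+1)(\Delta-N)>j\Delta$. If $|U|=j$, all edges incident to $U$ are deleted. In both cases $d\ge j\Delta-\binom j2$, with equality exactly if $U$ is a $j$-clique and nothing else is deleted.

This bound is strictly increasing in $j\le N$, so $j\le\kappa$. Finally, $j\Delta-\binom j2=j(\Delta-\frac{j-1}2)\ge j\ell_0/\kappa$, with equality exactly for $j=\kappa$. ∎

**The prices.** Let $Q=2p+1$ and define
$$s=\sum_{\tau=1}^{2p}(Q^{\tau-1}+Q^{2p}),\qquad \pi_\tau=\ell_0(Q^{\tau-1}+Q^{2p}),\qquad \ell=s\ell_0=\sum_{\tau=1}^{2p}\pi_\tau .$$
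For non-negative integers $x_\tau$, we have
$$\sum_\tau x_\tau\pi_\tau=\ell\quad\Longleftrightarrow\quad x_1=\dots=x_{2p}=1. \tag{1}$$
Indeed, $s<Q^{2p+1}$ forces $\sum_\tau x_\tau<Q$. Hence, $x_1,\dots,x_{2p}$ are the lowest $2p$ digits of $s$ in base $Q$.

**The graph.** Let $n\ge N\ge2$, $\Lambda=[0,n^2]^p$ and $L=n^2+1$. For $i\in[p]$ and $a\in\{0,\dots,n-1\}$, define
$$f^+_{2i-1,a}=\lambda_i-na,\qquad f^-_{2i-1,a}=na+1-\lambda_i,\qquad f^+_{2i,a}=a,\qquad f^-_{2i,a}=-a .$$
Here, the superscripts are only labels. All these functions have absolute value less than $L$ on $\Lambda$. For $z=na+a'$, they satisfy
$$\begin{aligned}\min\{f^+_{2i-1,a},f^+_{2i,a'}\}+\min\{f^-_{2i-1,a},f^-_{2i,a'}\}&=\min\{\lambda_i-z,0\}+\min\{z+1-\lambda_i,0\}\\&=-\operatorname{dist}(\lambda_i,[z,z+1]).\end{aligned}\tag{2}$$
Thus, $4n$ functions describe $n^2$ intervals. The graph is built in four steps.

1. For each $i\in[p]$, create two cycles $C_i^+$ and $C_i^-$ of length $2n$ through $r$, all otherwise disjoint. We call their edges *links* and index them by the pairs $(\tau,a)$ with $\tau\in\{2i-1,2i\}$ and $0\le a<n$. Link $(\tau,a)$ of $C_i^\pm$ is a block of weight $L+f^\pm_{\tau,a}$.
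2. Give each link a new vertex, its *apex*, and join it to both ends of the link by soft edges. The two apices with index $(\tau,a)$ form the *switch* $(\tau,a)$, which has *type* $\tau$. Choose positive multiplicities for its four connections so that the switch has exactly $\pi_\tau$ soft edges.
3. Join the two apices of each switch by a block of weight $2L$. Join one of them to $r$ by a block of weight $H\pi_\tau$.
4. Attach $\Gamma^+$ at $r$, replacing each of its edges by $s$ parallel soft edges. Join each vertex of $\Gamma$ to $r$ by a block of weight $Y/\kappa$.

The rank is $k=8pn-2p+N$, and we set $H=2Lk+1$ and $Y=H\ell+6pL$. The blocks connect the graph, so Assumption 2.2(a) holds.

A strategy *opens* a switch if it contains all soft edges of that switch. For $z\in\{0,\dots,n^2-1\}^p$, write $z_i=na_{2i-1}+a_{2i}$ with $0\le a_\tau<n$. Let $F_z$ be the strategy that opens the $2p$ switches $(\tau,a_\tau)$. A *clique strategy* consists of the $\ell$ soft edges incident to a $\kappa$-clique of $\Gamma$.

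**Lemma 3.2.** For all $\lambda\in\Lambda$, the following holds.

(a) $y_{F_z}(\lambda)=Y-\sum_{i=1}^p\operatorname{dist}(\lambda_i,[z_i,z_i+1])$.

(b) Every clique strategy has value $Y$.

(c) Every other strategy has value at most $Y-1$.

*Proof.* (a) We run Kruskal's algorithm. After the surviving soft edges have been processed, the components without $r$ are one arc of each cycle and the $4p$ apices of the open switches. The links have weight less than $2L$, so each arc is attached next, by the lighter of its two bounding links. By (2), this costs $2pL-\sum_i\operatorname{dist}(\lambda_i,[z_i,z_i+1])$ in total. The open switch of type $\tau$ is then attached at cost $2L+H\pi_\tau$. Summing up gives the claim.

(b) The surviving soft edges connect all vertices outside the clique. Each clique vertex is attached at cost $Y/\kappa$.

(c) Let $F$ be any strategy, and let $\pi(F)$ be the sum of the prices $\pi_\tau$ of the switches it opens. Let $d$ be the number of edges of $\Gamma^+$ whose $s$ copies all lie in $F$. Then $\pi(F)+sd\le\ell$, so $d\le\ell_0$. With $j$ as in Lemma 3.1, the integer $\Phi=\pi(F)+j\ell/\kappa$ satisfies
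$$\Phi\le\pi(F)+sd\le\ell .$$

Suppose that $\Phi=\ell$. Then Lemma 3.1 is tight. If $d>0$, then $F$ is a clique strategy. If $d=0$, then $\pi(F)=\ell$, and $F$ is some $F_z$ by (1). Hence, every other strategy has $\Phi\le\ell-1$.

Now take all surviving edges of weight at most $2L$. Add one edge to $r$ for each open switch and for each of the $j$ components. The result is a connected spanning subgraph, and a spanning tree in it has weight at most
$$2Lk+H\pi(F)+jY/\kappa\le 2Lk+H\Phi+6pL\le Y-1,$$
where we used $j\le\kappa$. ∎

We now state our main result.

**Theorem 3.3.** Fix $p\ge1$ and $0<\delta<1$. It is NP-hard to distinguish graphic instances with $\mathrm{opt}_1=1$ from those with $\mathrm{opt}_{1-m^{-3}}\ge m^{2p-\delta}$. This holds on a family of instances on which $\Lambda$ is a cube, $y$ is affine, and an exact oracle can be implemented in polynomial time.

*Proof.* The cubes $z+[0,1]^p$ cover $\Lambda$. By Lemma 3.2, we have $y\equiv Y$, and an exact oracle may return $F_z$ for a cube that contains $\lambda$. If $\Gamma$ has a $\kappa$-clique, then $\mathrm{opt}_1=1$. Otherwise, every strategy except $F_z$ loses at least $1/2$ at the center of the cube $z+[0,1]^p$.

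We shift the weights by $1+2\sum_i\lambda_i$, which makes all coefficients positive. The graph has $8pn+N$ blocks, $n\ell$ soft edges in switches, and at most $sN\Delta\le N\ell$ further soft edges. Therefore,
$$n\ell\le m=O(n\ell),\qquad N^2\le\ell=O(N^3).$$
After the shift, $y\le Y+k(1+2pn^2)=O(n^3\ell)=O(m^3/\ell^2)$. This is less than $m^3/2$ once $N$ exceeds a constant, so a loss of $1/2$ is more than $m^{-3}y$.

Consequently, if $\Gamma$ has no $\kappa$-clique, every $(1-m^{-3})$-approximation contains all $n^{2p}$ strategies $F_z$. For $n=N^{\lceil6p/\delta\rceil}$, the reduction takes polynomial time, and $n^{2p}\ge m^{2p-\delta}$ for large $N$. ∎

**Corollary 3.4.** Consider polynomial time algorithms that compute a $(1-m^{-3})$-approximation for graphic matroids with the help of an exact oracle. Unless P = NP, none has overhead $m^{2p-\delta}$. Under the Exponential Time Hypothesis, none has overhead $m^{2p}/(\log m)^{12p+1}$.

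*Proof.* We run the algorithm on the instances above and simulate the oracle. By Theorem 3.3 with $\delta/2$, the size of the output decides the clique problem.

For the second claim, take $n=2^{\lceil\sqrt N\rceil}$. Then $\ell=O(\log^6m)$ and $n^{2p}=\Omega(m^{2p}/\log^{12p}m)$. The clique problem would thus be solvable in time $2^{O(\sqrt N)}$. The hypothesis excludes time $2^{o(N)}$, cf. Impagliazzo et al. (2001). ∎

**Remark 3.5.** For a fixed graph $\Gamma$ without a $\kappa$-clique, we obtain instances with constant $\ell$, affine $y$ and $\mathrm{opt}_1=\Omega(m^{2p})$, with no complexity assumption. This order is the largest possible for affine $y$ on a cube, because a strategy that is optimal at an interior point of a cell is then optimal on the whole cell. In a common parametric problem with an affine optimal value function, a single solution suffices.

## 4. Lower bounds from graph coloring

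The previous construction hides a hard non-parametric problem in the graph and needs a guarantee close to one. In this section, we remove the first feature for partition matroids and the second for laminar matroids. Both reductions start from the chromatic number $\chi$.

**Theorem 4.1** (Zuckerman, 2007). For every $0<\eta<1/2$, it is NP-hard to distinguish graphs on $N$ vertices with $\chi\le N^\eta$ from those with $\chi\ge N^{1-\eta}$.

Fix $0<\delta<1/2$, and let $\Gamma$ have vertex set $V$, where $N=|V|$ is large. Set
$$t=\lceil2p(p+2)/\delta\rceil,\qquad D=pt,\qquad n=N^t,\qquad J=[D]\times V\times\{0,1\}.$$
A tuple $u\in V^D$ assigns a *sign* to each index in $J$. The index $(d,v,1)$ has sign $+1$ if $v=u_d$, and sign $-1$ if $v$ is adjacent to $u_d$. All other indices have sign $0$. Exactly $D$ signs are positive. A set $X\subseteq J$ *fits* $u$ if it contains all positive indices and no negative index.

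Split $[D]$ into $p$ groups of $t$ consecutive coordinates. This splits $J$ into sets $J_1,\dots,J_p$ of size $2tN$. We call $X$ *balanced* if $|X\cap J_i|=tN$ for all $i$. The next lemma is the standard fractional coloring argument for graph products, cf. Feige (1997).

**Lemma 4.2.** There are at most $\chi^D$ balanced sets that together fit all tuples. Any family of subsets of $J$ that fits all tuples has at least $(\chi/(1+\ln N))^D$ members.

*Proof.* For stable sets $I_1,\dots,I_D$ of $\Gamma$, the set
$$\{(d,v,1):v\in I_d\}\cup\{(d,v,0):v\notin I_d\}$$
is balanced and fits every tuple in $I_1\times\dots\times I_D$. Letting the $I_d$ range over the classes of an optimal coloring gives the first claim.

Conversely, the tuples fitted by any set $X$ form a product $I_1\times\dots\times I_D$. Here, $I_d$ is the stable set of all $v$ such that $(d,v,1)\in X$ and $(d,v',1)\notin X$ for every neighbor $v'$ of $v$. By Lovász (1975) and linear programming duality, there are non-negative vertex weights of total at least $\chi/(1+\ln N)$ such that every stable set has weight at most $1$. Weight each tuple by the product of the weights of its entries. Then each $X$ fits tuples of total weight at most $1$, and the second claim follows. ∎

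Taking $I_d=\{u_d\}$ shows that a balanced set fitting a given tuple is easy to compute. Both of our reductions will produce instances that satisfy
$$N^t\le m\le N^{t+p+2},\qquad \mathrm{opt}_1\le\chi^D,\qquad \mathrm{opt}_\alpha\ge\Big(\frac{\chi}{1+\ln N}\Big)^D. \tag{3}$$

**Lemma 4.3.** If instances satisfying (3) can be built in polynomial time, then it is NP-hard to distinguish $\mathrm{opt}_1\le m^\delta$ from $\mathrm{opt}_\alpha\ge m^{p-\delta}$ on them.

*Proof.* Apply Theorem 4.1 with $\eta=\delta/(4p)$. In the first case, $\mathrm{opt}_1\le N^{\eta pt}\le m^\delta$. In the second case, $\mathrm{opt}_\alpha\ge N^{(1-2\eta)pt}$ for large $N$. This is at least $m^{p-\delta}$, because
$$\frac{(1-2\eta)pt}{t+p+2}\ge p-2\eta p-\frac{p(p+2)}{t+p+2}\ge p-\delta .\qquad∎$$

To address the tuples by parameters, fix an $n$-periodic map $\mathbb Z\to V^t$ that is bijective on $[n]$. Applying it to each entry of $x\in\mathbb Z^p$ gives a tuple $u(x)\in V^D$, and every tuple arises from some $x\in[n]^p$. For $j\in J_i$, the sign of $j$ under $u(x)$ depends only on $x_i$. We denote it by $\sigma_j(x_i)$.

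**Partition matroids.** In a partition matroid with unit capacities, the ground set is split into $k$ classes, and a basis takes one element from each class. Such a matroid is also graphic.

Let $\Lambda=[0,2n]^p$. We define functions on $[0,2n]$ by their values at the integers and linear interpolation:
$$\psi(z)=4n^2+2-z^2,\qquad h_j(2x)=0,\qquad h_j(2x-1)=\sigma_j(x).$$
The second differences of $\psi$ equal $-2$, and those of $h_j$ are at most $2$. Hence, $g_j=\psi+h_j$ is concave and equals the minimum of its $2n$ affine pieces. Moreover, $1\le g_j\le4n^2+3$.

We create one class for each $j\in J$, so that $k=2DN$. Set
$$\pi_i=(2tN+1)^{i-1},\qquad \ell=tN\sum_{i=1}^p\pi_i,\qquad H=k(4n^2+3)+1 .$$
The class of $j\in J_i$ contains $\pi_i$ soft elements. For each affine piece $f$ of $g_j$, it also contains a block of weight $H\pi_i+f(\lambda_i)$.

**Theorem 4.4.** Fix $p\ge1$ and $0<\delta<1/2$. For partition matroids with unit capacities and rank at most $m^\delta$, it is NP-hard to distinguish $\mathrm{opt}_1\le m^\delta$ from $\mathrm{opt}_{1-m^{-2}}\ge m^{p-\delta}$.

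*Proof.* For a strategy $F$, let $X$ be the set of classes that lose all their soft elements. Then
$$y_F(\lambda)=\sum_{i=1}^p\ \sum_{j\in X\cap J_i}\big(H\pi_i+g_j(\lambda_i)\big),\qquad \sum_{i=1}^p\pi_i|X\cap J_i|\le\ell .$$
If the inequality is strict, then $y_F\le H(\ell-1)+k(4n^2+3)=H\ell-1$. Since $|X\cap J_i|\le2tN$, comparing digits in base $2tN+1$ shows that equality holds exactly if $X$ is balanced. In that case $y_F\ge H\ell$. Every balanced set arises from a strategy.

Let $x\in[n]^p$ and let $\lambda$ lie in the box $\prod_i[2x_i-2,2x_i]$. Put $\zeta_i=1-|\lambda_i-2x_i+1|\ge0$. For balanced $X$, we get
$$y_F(\lambda)=H\ell+tN\sum_{i=1}^p\psi(\lambda_i)+\sum_{i=1}^p\zeta_i\sum_{j\in X\cap J_i}\sigma_j(x_i).$$
Each inner sum is an integer of size at most $t$, and all of them equal $t$ exactly if $X$ fits $u(x)$. Thus, a balanced set that fits $u(x)$ is optimal on the entire box. At the center of the box, every strategy whose set $X$ does not fit $u(x)$ loses at least $1$.

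All slopes are at least $-4n$ and all constant terms are non-negative. A shift by $1+(4n+1)\sum_i\lambda_i$ therefore makes all coefficients positive. Afterwards, $y=O(kn^2\ell)$, while $m\ge2kn\ell$. Hence $y<m^2$ for large $N$, and the sets $X$ of any $(1-m^{-2})$-approximation must fit all tuples.

Finally, $\ell=O(N^p)$ gives $m=O(N^{t+p+1})$, and $k\le N^{t\delta}\le m^\delta$ for large $N$. Lemma 4.2 yields (3), and Lemma 4.3 completes the proof. ∎

**Laminar matroids.** A laminar matroid is defined by capacities on a family of sets, any two of which are nested or disjoint. We now use such a matroid to turn the small loss of a non-fitting strategy into the loss of almost its entire value.

For non-negative weights, the greedy algorithm gives
$$y_F(\lambda)=\int_0^\infty d_F(\theta)\,d\theta,\qquad d_F(\theta)=k-\operatorname{rk}\{e\notin F:w(e,\lambda)\le\theta\}, \tag{4}$$
since $d_F(\theta)$ counts the elements heavier than $\theta$ in a minimum weight basis avoiding $F$. The rank in (4) is monotone in the parameters, whereas the signs $\sigma_j$ are not. We therefore read the signs only where $p+1$ counters have a fixed sum. This idea is borrowed from slice functions in circuit complexity, cf. Berkowitz (1982).

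Set
$$T=pn+1,\qquad C=3T+2,\qquad \ell=2DN,\qquad k=|J|C-DN-D+1 .$$
For $j\in J$ and $i\in\{0,\dots,p\}$, let $\nu_{j,i}(h)=3h+1-\sigma_j(h)$ if $i\ge1$ and $j\in J_i$, and let $\nu_{j,i}(h)=3h$ otherwise. These functions are increasing and non-negative for $h\ge0$. With $\lambda_0=1$, the class $E_j$ consists of

- two soft elements,
- $\sum_i\nu_{j,i}(0)$ blocks of weight $0$, and
- $\nu_{j,i}(h)-\nu_{j,i}(h-1)$ blocks of weight $\lambda_iW^h$ for each $i\in\{0,\dots,p\}$ and $h\in[T]$.

A set is independent if it has at most one element in each block, at most $C$ elements in each class, and at most $k$ elements in total. Each class has at least $C$ blocks, so the rank is $k$ and Assumption 2.2(a) holds.

The size $m=\Theta(N^{t+2})$ does not depend on $W$. We choose $W=2^{m+2}k$ and $\Lambda=[W^{-T},W^T]^p$. All numbers have polynomial encoding length.

**Theorem 4.5.** Fix $p\ge1$ and $0<\delta<1/2$. For laminar matroids, it is NP-hard to distinguish $\mathrm{opt}_1\le m^\delta$ from $\mathrm{opt}_{2^{-m}}\ge m^{p-\delta}$. This holds on a family of instances for which an exact oracle can be implemented in polynomial time.

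*Proof.* Fix $\lambda\in\Lambda$. For $\theta\ge0$ and $i\in\{0,\dots,p\}$, let $x_i$ be the number of $h\in[T]$ with $\lambda_iW^h\le\theta$. Write $|x|=x_0+\dots+x_p$, and abbreviate $\sigma_j=\sigma_j(x_i)$ for $j\in J_i$. The class $E_j$ has exactly $3|x|+1-\sigma_j$ blocks of weight at most $\theta$. If $F$ contains $f_j\in\{0,1,2\}$ soft elements of $E_j$, then
$$d_F(\theta)=\Big(k-\sum_{j\in J}\min\{C,\ 3|x|+3-\sigma_j-f_j\}\Big)^+ .$$
For $X\subseteq J$ with $|X|=DN$, let $F_X$ consist of the soft elements of the classes in $X$. We distinguish three cases.

If $|x|>T$, every minimum equals $C$, so $d_F(\theta)=0$ for all $F$.

If $|x|<T$, every minimum is attained by its second term. Then $d_F(\theta)$ is a non-decreasing function of $\sum_jf_j$, and every $F_X$ maximizes it.

If $|x|=T$, then
$$d_F(\theta)=\Big(\sum_{j\in J}(\sigma_j+f_j-1)^+-DN-D+1\Big)^+ .$$
We have $(\sigma_j+f_j-1)^+\le f_j/2+\sigma_j^+$, with equality exactly for
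$$(\sigma_j,f_j)\in\{(1,2),(0,0),(0,2),(-1,0)\}.$$
The right-hand sides sum to at most $DN+D$. Hence, $d_F(\theta)=1$ if $F=F_X$ for a set $X$ that fits $u(x_1,\dots,x_p)$, and $d_F(\theta)=0$ otherwise.

The vector $x$ is non-decreasing in $\theta$, so at most one vector with $|x|=T$ occurs for the given $\lambda$. If $X$ is balanced and fits the corresponding tuple, then $F_X$ maximizes the integrand of (4) for every $\theta$. If no such vector occurs, every $F_X$ does so. This yields a polynomial time exact oracle and, by Lemma 4.2, the bound $\mathrm{opt}_1\le\chi^D$.

Now let $x_1,\dots,x_p\in[n]$ be given. Put $x_0=T-x_1-\dots-x_p\ge1$ and $\lambda_i=W^{x_0-x_i}$. The counters take exactly these values for $W^{x_0}\le\theta<W^{x_0+1}$. Since $d_F$ is non-increasing, we get $y(\lambda)\ge W^{x_0+1}$. A strategy that is not of the form $F_X$ for a fitting set $X$ has $d_F(W^{x_0})=0$, so its value is at most $kW^{x_0}$.

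We shift by $(1+\sum_{i\ge1}\lambda_i)/(1+pW^T)\le1$, which makes all coefficients positive. The value of such a strategy is then still at most $2kW^{x_0}<2^{-m}y(\lambda)$. Thus, every $2^{-m}$-approximation provides a fitting set for every tuple. Lemmas 4.2 and 4.3 complete the proof. ∎

Applying the last two theorems with $\delta/3$ gives the following corollary.

**Corollary 4.6.** Unless P = NP, no FPTAS for multi-parametric partition matroid $\ell$-interdiction has overhead $m^{p-\delta}$. The same holds for polynomial time algorithms with any constant guarantee on laminar matroids, even if they are given an exact oracle.

## 5. Matching upper bounds

In this section, we show that the exponents above cannot be raised. All three algorithms first compute a pool $P$ of polynomially many strategies and then discard most of them. This two-phase approach is familiar from multi-objective optimization, cf. Vassilvitskii and Yannakakis (2005) and Diakonikolas and Yannakakis (2008).

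Throughout, $0<\varepsilon<1$ and $0<\alpha,\beta\le1$ are rational, and running times are polynomial in the input length and $1/\varepsilon$. We write $\mathcal L=\log(\langle\Pi\rangle/\varepsilon)$. A set $S\subseteq P$ is called *$\gamma$-sufficient* if $y_S\ge\gamma y_P$ on $\Lambda$.

**Lemma 5.1.** Given $P$ and $0<\gamma\le1$, one can compute in polynomial time a $\gamma$-sufficient set whose size is within a factor $O(\log(mq|P|))$ of the minimum.

*Proof.* Subdivide each cell by the hyperplanes $y_G=\gamma y_{G'}$ for $G,G'\in P$. Pick a point in the relative interior of every resulting face, of any dimension. The set $\{G\in P:y_G(\lambda)\ge\gamma y_P(\lambda)\}$ is constant on each such relative interior. We therefore face a set cover problem on $(mq|P|)^{O(1)}$ points, and the greedy algorithm achieves the claimed factor, cf. Lovász (1975). ∎

We first match Theorem 3.3, for which one takes $\alpha=\beta=1$.

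**Theorem 5.2.** Given a $\beta$-oracle, a $(1-\varepsilon)\alpha\beta^2$-approximation with $O((m^2+q)^p\mathcal L)\cdot\mathrm{opt}_\alpha$ strategies can be computed in polynomial time.

*Proof.* Let $\rho=(1-\varepsilon/2)\beta$. Theorem 2.3 yields a pool with $y_P\ge\rho y$. Let $S^*$ be a smallest $\alpha$-approximation.

For $F\in S^*$ and a cell $c$, the convex sets $\{\lambda\in c:y_G(\lambda)<\rho y_F(\lambda)\}$ with $G\in P$ have no common point. By Helly's theorem, some $p+1$ or fewer of them already have none. Collecting the corresponding strategies over all $F$ and $c$ gives a set $S'\subseteq P$ of size $O((m^2+q)^p)\cdot|S^*|$ with
$$y_{S'}\ge\rho y_{S^*}\ge\rho\alpha y_P.$$
Lemma 5.1 with $\gamma=\rho\alpha$ now returns a set $S$ of the claimed size with $y_S\ge\rho^2\alpha y$. ∎

Next, we match Theorem 4.5. The proof adapts the geometric grid of Papadimitriou and Yannakakis (2000), placing grid points only where they affect some weight.

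**Theorem 5.3.** Given a $\beta$-oracle, a $(1-\varepsilon)\beta$-approximation with $O\big((m\varepsilon^{-1}\log(2k/\varepsilon))^p\mathcal L\big)$ strategies can be computed in polynomial time.

*Proof.* Let $\eta=\varepsilon/3$ and compute a pool with $y_P\ge(1-\eta)\beta y$. By Lemma 5.1, it suffices to show that a small $(1-2\eta)$-sufficient set exists.

Extend the weights to $\mu\in\mathbb R_{\ge0}^{p+1}$ by $w(e,\mu)=\sum_{i=0}^p\mu_ib_{i,e}$. Then all $y_G$ are monotone and positively homogeneous. Since $y_P>0$ on $\Lambda$, we only need to cover the surface $\Sigma=\{\mu:y_P(\mu)=1\}$.

Let $\xi=\eta/(k(p+1))$. On axis $i$, mark the points $(1+\eta)^{-z}/b_{i,e}$ for all $e$ with $b_{i,e}>0$ and all $z=0,\dots,\lceil\log_{1+\eta}(1/\xi)\rceil$. This cuts each axis into at most $R=O(m\varepsilon^{-1}\log(2k/\varepsilon))$ half-open intervals, and the orthant into boxes.

Let $\mu$ and $\mu'$ lie in the same box. Then $\mu_ib_{i,e}$ and $\mu_i'b_{i,e}$ are both at least $1$, both less than $\xi$, or within a factor $1+\eta$ of each other. In every case,
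$$\min\{1,\mu_i'b_{i,e}\}\ge\frac{\min\{1,\mu_ib_{i,e}\}}{1+\eta}-\xi .$$
Suppose that $y_G(\mu)=1$, and sum this inequality over all $i$ and all $e$ in a basis avoiding $G$. The minima on the right add up to at least $1$. Hence $y_G(\mu')\ge1/(1+\eta)-\eta\ge1-2\eta$, and one strategy suffices for each box that meets $\Sigma$.

No point of $\Sigma$ exceeds another one in all coordinates, by monotonicity and homogeneity. Therefore, $\Sigma$ meets at most one box on each of the at most $(p+1)R^p$ diagonals of the grid in direction $(1,\dots,1)$. ∎

Finally, we match Theorem 4.4 for $p=1$ and for small rank. Instead of single points, we optimize over entire simplices.

**Theorem 5.4.** For partition matroids with unit capacities, a $(1-\varepsilon)\alpha$-approximation with $O(k^{p-1}(m+kq)^p\mathcal L)\cdot\mathrm{opt}_\alpha$ strategies can be computed in polynomial time.

*Proof.* Let $E_1,\dots,E_k$ be the classes and let $\rho=1-\varepsilon/2$.

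*The pool.* Consider any tuple $(\lambda^0,\dots,\lambda^p)$ of vertices of cells. An *option* for class $E_i$ is a tuple $(e_0,\dots,e_p)\in E_i^{p+1}$. It deletes every $e\in E_i$ with $w(e,\lambda^j)<w(e_j,\lambda^j)$ for some $j$, and its profit vector is $(w(e_j,\lambda^j))_j$.

A choice of one option per class with at most $\ell$ deletions extends to a strategy whose values at the $\lambda^j$ are at least the total profits. Conversely, the values of any strategy $F$ are the profits of such a choice: take $e_j$ to be a lightest element of $E_i\setminus F$ at $\lambda^j$.

We process the classes one at a time. We keep one partial choice for each number of deletions and each box of a geometric grid of ratio $1-\varepsilon/(2k)$ on the profits, with zero treated separately. This takes polynomial time and loses at most a factor $\rho$. Let $P$ collect the resulting strategies over all tuples. Then, for every strategy $F$ and every tuple, some $G\in P$ satisfies $y_G(\lambda^j)\ge\rho y_F(\lambda^j)$ for all $j$.

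*Covering one strategy.* Fix $F$. Let $\mathcal D_i$ be the subdivision of $\Lambda$ into the regions of linearity of $\min_{e\in E_i\setminus F}w(e,\cdot)$ and their faces. For $I\subseteq[k]$, let $\mathcal D_I$ be the common refinement of the $\mathcal D_i$ with $i\in I$, and write $\mathcal D=\mathcal D_{[k]}$. All vertices of $\mathcal D$ are vertices of cells.

A *flag* is a chain of faces $\varphi_0\subset\dots\subset\varphi_p$ with $\dim\varphi_j=j$. Choose a vertex $v(\varphi)$ of each face $\varphi$ of $\mathcal D$. By induction on the dimension, the sets $\operatorname{conv}\{v(\varphi_0),\dots,v(\varphi_p)\}$, taken over all flags, cover $\Lambda$.

On each of these sets, $y_F$ is affine and every $y_G$ is concave. So one $G\in P$ satisfies $y_G\ge\rho y_F$ on the whole set. In particular, $y_P\ge\rho y$. As in Theorem 5.2, Lemma 5.1 with $\gamma=\rho\alpha$ finishes the proof once we show that $\mathcal D$ has $O(k^{p-1}(m+kq)^p)$ flags.

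*Counting flags.* Each face of $\mathcal D$ is the intersection of the smallest faces of the $\mathcal D_i$ that contain it. Given a flag, we can thus choose, for each $j\in[p]$, a class $i_j$ in which these smallest faces differ for $\varphi_{j-1}$ and $\varphi_j$. Let $I=\{i_1,\dots,i_p\}$. The smallest faces $\varphi_j'\supseteq\varphi_j$ of $\mathcal D_I$ are nested and distinct, so they form a flag of $\mathcal D_I$.

This flag determines the original one. Indeed, $\varphi_0=\varphi_0'$. For $j\ge1$, the face $\varphi_{j-1}$ lies in the relative boundary of $\varphi_j'$, so only one $j$-dimensional face of $\mathcal D$ inside $\varphi_j'$ contains it.

The faces of $\mathcal D_I$ lift to faces of the polytope
$$\{(\lambda,z)\in\Lambda\times\mathbb R^I:\ -1\le z_i\le w(e,\lambda)\text{ for all }i\in I,\ e\in E_i\setminus F\}.$$
It has dimension at most $2p$ and at most $\sum_{i\in I}n_i$ facets, where $n_i=|E_i|+q+1$. A polytope of fixed dimension $d$ with $f$ facets has $O(f^{\lfloor d/2\rfloor})$ chains of faces, by the upper bound theorem for flags, cf. Billera and Ehrenborg (2000). Each class lies in $O(k^{p-1})$ sets $I$ with $|I|\le p$. Hence, the number of flags of $\mathcal D$ is at most
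$$\sum_{1\le|I|\le p}O\Big(\Big(\sum_{i\in I}n_i\Big)^p\Big)=O\Big(k^{p-1}\Big(\sum_{i=1}^kn_i\Big)^p\Big)=O\big(k^{p-1}(m+kq)^p\big).\qquad∎$$

## 6. Conclusion

In this article, we determined how far the output of a lifting algorithm for multi-parametric matroid $\ell$-interdiction can be shortened. Assume P ≠ NP, an exact oracle, and a polytope with a bounded number of facets. Then the best possible exponent of $m$ in the overhead is $2p$ for the guarantee $1-m^{-3}$, and it is $p$ for every constant guarantee below one. In particular, deciding whether a single strategy is optimal everywhere is NP-hard even with an exact oracle. For partition matroids with unit capacities and one parameter, the best exponent for an FPTAS is one.

Two cases remain open. Our bounds for graphic matroids concern guarantees close to one and do not apply to constant guarantees such as $1/4$. For partition matroids with general capacities, or with large rank and $p\ge2$, we only know that the exponent for an FPTAS lies between $p$ and $2p$.
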